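# Global Collocated Shape Regulation of Soft Robots without Elastic Dominance: A Sharp Threshold on the Integral Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing global guarantees for PID-like collocated control of underactuated soft robots require either that elasticity dominates gravity, or that the controller cancels potential forces using a model and the unactuated coordinates. We show that neither is needed. We consider damped robots in collocated form, with global bounds on inertia, Coriolis terms, damping, gravity and stiffness, under the model-free P-satI-D law. Let $b$ bound the stiffness coupling between actuated and unactuated coordinates, and let $\lambda_d$ bound the damping from below. If the integral gain exceeds $b^2/\lambda_d$, then every sufficiently large multiple of a fixed positive diagonal proportional gain drives the actuation coordinates to any set point from any initial state. The constant $b^2/\lambda_d$ cannot be lowered. For smooth potentials, every positive integral gain suffices at almost every set point, with a proportional gain that depends on the set point. Behind both results is a test that involves only the zero-stiffness modes of the equilibrium shapes. If a smooth robot strictly violates the test at a fold, then for every large proportional gain periodic motions occur at a nearby set point.

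## 1. Introduction

A continuum soft robot has more degrees of freedom than actuators. Collocated control deals with this by regulating the coordinates on which the actuators do work, such as tendon lengths, and letting the remaining coordinates settle under the potential forces. Many models can be written so that the inputs enter only the equations of these actuation coordinates (Pustina et al., 2024). The difficulty is that a soft body can buckle under its own weight. Several equilibrium shapes may then share the same actuation coordinates, and each may need a different holding force.

Saturated integral action gives global regulation of fully actuated manipulators (Arimoto, 1995; Kelly, 1998), whereas linear PID control with scalar gains can fail (Zhao et al., 2026). For soft robots, global results were obtained by Borja et al. (2022) in the elastically dominated case and by Pustina et al. (2022) in the elastically decoupled case. Pustina et al. (2023) introduced P-satI-D regulators for these two classes.

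The closest work is Pustina et al. (2026). Their Theorem 2 needs neither class, but it is semi-global and cancels the potential forces by feedback from the unactuated coordinates. Their Theorem 3 is global when the cancelling term is bounded. Their Theorem 4 is global and model-free, but assumes elastic dominance, which excludes buckling. They argue that multiple equilibria call for feedback from the unactuated coordinates, and they leave open whether feedforward terms can give more than local stability in general.

General results on integral control do not cover this situation. Low-gain designs (Simpson-Porco, 2021) and designs based on incremental passivity (Vanspranghe et al., 2025) rely on a unique steady state for each admissible constant input. Nonlinear internal models allow richer zero dynamics, but use information on the plant and work on compact sets of initial states (Byrnes and Isidori, 2004). Stabilizing a statically unstable shape is a different task, studied by Nair et al. (2026).

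Under the standing assumptions of Sections 2 and 3, this paper makes three contributions.

1. We prove global regulation under a test on the zero-stiffness modes of the equilibria (Theorem 1). For the controllers considered here, the hypotheses of Theorems 3 and 4 of Pustina et al. (2026) are cases in which the tested quantity is zero.
2. We show that the model-free law regulates every robot at every set point once the integral gain exceeds an explicit bound and the proportional gain is large (Corollary 1). For smooth potentials, any positive integral gain works at almost every set point (Corollary 2).
3. We prove that the test is necessary at folds, apart from the equality case (Theorem 2), and that the explicit bound is optimal (Proposition 1).

Section 2 gives the model and Section 3 the control problem. Section 4 states the results, Section 5 treats an example, and Section 6 concludes. The longer proofs are in the appendices.

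### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The notation $A>0$ means that $A$ is symmetric positive definite, and then $\|v\|_A^2=v^TAv$. The Jacobian of a map $\psi$ is $J\psi$, and $J_u\psi$ is its Jacobian with respect to $\theta_u$. Subscripts $a$ and $u$ denote actuated and unactuated blocks.

## 2. Preliminaries

### 2.1 Dynamic model in collocated form

Let $\theta=(\theta_a,\theta_u)\in\mathbb R^m\times\mathbb R^{n-m}$ with $1\le m<n$. The robot obeys

$$
M(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+D(\theta)\dot\theta+\nabla\mathcal U(\theta)=\begin{pmatrix}u\\0\end{pmatrix},\tag{1}
$$

where $\mathcal U=\mathcal U_e+\mathcal U_g$ is the sum of the elastic and gravitational energies. In the next two assumptions all constants are positive and all bounds are global.

**Assumption 1.** $M$ is $C^1$, $C$ and $D$ are locally Lipschitz, $M$ and $D$ are symmetric, and

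$$
\lambda_mI\le M\le\lambda_MI,\qquad \lambda_dI\le D\le\lambda_DI,\qquad \|C\|\le\lambda_C\|\dot\theta\|,\qquad \dot M=C+C^T .
$$

**Assumption 2.** $\mathcal U_e$ and $\mathcal U_g$ are $C^2$, and

$$
\|\nabla\mathcal U_g\|\le\lambda_G,\qquad \|\nabla^2\mathcal U_e\|+\|\nabla^2\mathcal U_g\|\le L,\qquad \nabla^2_{\theta_u}\mathcal U_e\ge\lambda_eI .
$$

Pustina et al. (2026) also work with such bounds in the collocated coordinates; the uniform lower bounds on $M$ and $D$ enter through their proofs. The stiffness $\lambda_e$ may be arbitrarily small compared with gravity. A constant disturbance force on any coordinate can be included in $\mathcal U_g$.

We write

$$
\nabla\mathcal U=\begin{pmatrix}p_a\\p_u\end{pmatrix},\qquad H=\nabla^2\mathcal U=\begin{pmatrix}H_{aa}&H_{au}\\H_{ua}&H_{uu}\end{pmatrix},\qquad H_a=\begin{pmatrix}H_{aa}&H_{au}\end{pmatrix}.
$$

The robot is *elastically dominated* if $H_{uu}>0$ everywhere. It is *elastically decoupled* if the mixed block of $\nabla^2\mathcal U_e$ vanishes. We assume neither.

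### 2.2 Equilibrium shapes and zero-stiffness modes

For a compact set $\Theta\subset\mathbb R^m$ of set points, the equilibrium shapes form the set

$$
Z(\Theta)=\{\theta:\ \theta_a\in\Theta,\ p_u(\theta)=0\},
$$

which is compact by Assumption 2.

**Definition 1.** A *zero-stiffness mode* over $\Theta$ is a pair $(\theta,v)$ such that

$$
\theta\in Z(\Theta),\qquad H_{uu}(\theta)v=0,\qquad v^TD_{uu}(\theta)v=1 .
$$

The compact, possibly empty, set of these pairs is denoted by $\mathcal N(\Theta)$.

Such modes occur when the robot, with its actuators locked, is at the onset of buckling or snap-through.

## 3. Collocated regulation: controller and control goal

For a set point $\theta_{a_d}$, put $x=\theta_a-\theta_{a_d}$. We study the P-satI-D law

$$
u=-K_Px-K_D\dot x+w+u_m(\theta),\qquad \dot w=-K_Is(x),\qquad K_P=kP,\tag{2}
$$

where $k>0$ is a scalar. The main case is $u_m=0$, which uses no model and no measurement of $\theta_u$.

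**Assumption 3.** $P>0$, $K_I>0$ and $K_D=K_D^T\ge0$. The maps $s$ and $u_m$ are $C^1$ and bounded, with bounded Jacobians. Moreover $s(0)=0$, $Js(0)=I$, and for some $\kappa>0$,

$$
s(x)^TPx\ge\kappa\,\phi(x),\qquad \phi(x):=\min\{\|x\|^2,\|x\|\}.\tag{3}
$$

The conditions on $s$ hold for every positive diagonal $P$ with the componentwise $\tanh$, and more generally with the saturations of Pustina et al. (2026). They hold for every $P>0$ with $s(x)=x/\sqrt{1+\|x\|^2}$. The choice $K_D=0$ is allowed.

Let $\psi=p_a-u_m$ be the force that the integrator must supply at rest. The closed-loop equilibria are the states $(\theta,\dot\theta,w)=(\theta^*,0,\psi(\theta^*))$ with $\theta^*\in Z(\{\theta_{a_d}\})$.

**Problem 1 (Global collocated regulation).** Choose the gains so that every solution of (1)–(2) exists and is bounded on $[0,\infty)$, and satisfies

$$
x\to0,\qquad \dot\theta\to0,\qquad p_u(\theta)\to0,\qquad w-\psi(\theta)\to0 .
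$$

When several equilibrium shapes exist, the problem does not prescribe which one is approached.

## 4. Shape Regulators

### 4.1 A test for global regulation

Define

$$
\gamma_1(\Theta)=\max_{(\theta,v)\in\mathcal N(\Theta)}\|H_{au}v\|_{K_I^{-1}},\qquad
\gamma_2(\Theta)=\max_{(\theta,v)\in\mathcal N(\Theta)}\|(H_{au}-J_uu_m)v\|_{K_I^{-1}},
$$

with both equal to zero if $\mathcal N(\Theta)$ is empty. Let $f(\theta_u)=\mathcal U(\theta_{a_d},\theta_u)$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\Theta$ be compact with*

$$
\gamma_1(\Theta)\,\gamma_2(\Theta)<1.\tag{4}
$$

*There is $k^*$ such that the following hold for all $k\ge k^*$ and all $\theta_{a_d}\in\Theta$.*

*(i) The controller (2) solves Problem 1.*

*(ii) If $Z(\{\theta_{a_d}\})$ is finite, or if $f$ is real analytic, every solution converges to a single equilibrium.*

*(iii) An equilibrium at which $f$ has a strict local minimum is Lyapunov stable. It is locally exponentially stable if $H_{uu}>0$ there. If the equilibrium is unique, it is globally asymptotically stable.*

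*Proof.* See Appendix A. ∎

If $u_m$ does not depend on $\theta_u$, then $\gamma_1=\gamma_2$ and (4) reads

$$
v^TH_{ua}K_I^{-1}H_{au}v<v^TD_{uu}v\quad\text{for every zero-stiffness mode.}\tag{5}
$$

This is a *lower* bound on the integral gain. A simplified calculation, not used in the proofs, shows where it comes from. Take one unactuated mode with stiffness $h$, damping $d$ and coupling $b$. Neglect inertia and the damping and stiffness of the actuated coordinate. The characteristic polynomial is then

$$
dk\lambda^2+(dk_I+hk-b^2)\lambda+hk_I .
$$

For fixed $h>0$, a large $k$ makes the middle coefficient positive. As $h\to0$, the proportional gain drops out of this coefficient, and its sign is that of $dk_I-b^2$.

For the controllers of Assumption 3, Theorem 1 contains both global theorems of Pustina et al. (2026). In their Theorem 4 there are no zero-stiffness modes, so $\gamma_1=0$. In their Theorem 3, $\psi$ vanishes on $\{x=0\}$, so $J_u\psi=0$ there and $\gamma_2=0$.

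### 4.2 One model-free regulator for all set points

**Corollary 1.** *Let Assumptions 1–3 hold with $u_m=0$, and let $b>0$ satisfy $\|H_{au}\|\le b$ everywhere (for instance $b=L$). Suppose that*

$$
\lambda_{\min}(K_I)>b^2/\lambda_d .\tag{6}
$$

*Then there is $k^*$ such that conclusions (i)–(iii) of Theorem 1 hold for all $k\ge k^*$ and all $\theta_{a_d}\in\mathbb R^m$. The number $k^*$ depends only on $b$, the constants in Assumptions 1 and 2, and $P,K_I,K_D,s$.*

*Proof.* See Appendix A.4. ∎

Thus one controller serves all robots, and all discretization orders $n$, that share the same constants.

### 4.3 Regulators with an arbitrary integral gain

**Corollary 2.** *Let Assumptions 1 and 2 hold with $\mathcal U\in C^{n-m+1}$. There is a Lebesgue null set $\mathcal E\subset\mathbb R^m$, depending only on $\mathcal U$, with the following property. For every $\theta_{a_d}\notin\mathcal E$ and every controller satisfying Assumption 3, conclusions (i)–(iii) of Theorem 1 hold for all sufficiently large $k$.*

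*Proof.* Let $\mathcal E$ consist of the set points that have a zero-stiffness mode with $H_{au}v\ne0$. Outside $\mathcal E$ we have $\gamma_1(\{\theta_{a_d}\})=0$, so Theorem 1 applies. It remains to show that $\mathcal E$ is null.

Take such a mode $(\theta,v)$. Since $v^TH_{uu}=0$ and $v^TH_{ua}\ne0$,

$$
\ell:=\operatorname{rank}Jp_u(\theta)>\operatorname{rank}H_{uu}(\theta).
$$

Choose $\ell$ components of $p_u$ whose gradients are independent at $\theta$, and collect them in a map $q$. The set $\Sigma_q=\{q=0,\ \operatorname{rank}Jq=\ell\}$ is a $C^{n-m}$ manifold of dimension $n-\ell$ containing $\theta$. The projection $\Sigma_q\to\mathbb R^m$ onto $\theta_a$ is a submersion exactly where $J_uq$ has rank $\ell$. This fails at $\theta$, so $\theta_a$ is a critical value.

By Sard (1942), a $C^j$ map from a manifold of dimension $n'$ to $\mathbb R^m$ has a null set of critical values if $j\ge\max\{1,n'-m+1\}$. This applies with $j=n-m$ because $\ell\ge1$. There are finitely many choices of $q$, so $\mathcal E$ is null. ∎

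Theorem 1 and Corollary 2 also address the feedforward question of Pustina et al. (2026) when saturated integral action is present. Their law $u_9$ adds a constant feedforward term. Their law $u_{12}$, listed there as lacking a stability proof, uses

$$
u_m=\nabla_{\theta_a}\mathcal U_g(\theta_a,\theta_{u_d})+\nabla_{\theta_a}\mathcal U_e(\theta_{a_d},\theta_{u_d})
$$

for a desired unactuated configuration $\theta_{u_d}$. Both terms satisfy Assumption 3 and are independent of $\theta_u$. For large $k$, both laws therefore regulate globally at every set point satisfying (5).

### 4.4 Necessity of the test

An equilibrium shape $\theta^*$ is a *fold* if $\ker H_{uu}(\theta^*)$ is spanned by one unit vector $v$ and

$$
h_*:=\frac{d^3}{dt^3}\,\mathcal U(\theta_a^*,\theta_u^*+tv)\Big|_{t=0}\ne0 .
$$

**Theorem 2.** *Let Assumptions 1–3 hold with $u_m=0$ and with $M,C,D,\mathcal U,s$ of class $C^\infty$. Let $\theta^*$ be a fold at which*

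$$
v^TH_{ua}K_I^{-1}H_{au}v>v^TD_{uu}v .\tag{7}
$$

*There are $k_0$ and $c$ such that, for every $k\ge k_0$, some set point with $\|\theta_{a_d}-\theta_a^*\|\le c/k^2$ admits a periodic closed-loop solution with $x\not\equiv0$.*

*Proof.* See Appendix B. ∎

In particular, conclusion (i) of Theorem 1 fails for every $\Theta$ that contains $\theta_a^*$ in its interior.

Table 1 compares the guarantees. Every row requires a large proportional gain.

| Result | Uses a model and $\theta_u$ | Additional condition | Guarantee |
|---|---|---|---|
| Pustina et al. (2026), Thm. 2 | yes | none | semi-global |
| Pustina et al. (2026), Thm. 3 | yes | bounded cancelling term | global |
| Pustina et al. (2026), Thm. 4 | no | elastic dominance | global |
| Corollary 1 | no | gain bound (6) | global, all set points |
| Corollary 2 | no | $\mathcal U\in C^{n-m+1}$ | global, almost every set point |

*Table 1. Guarantees for collocated regulators.*

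## 5. A Buckling Example

Fix $b,d>0$. Take $n=2$, $m=1$, $M=I$, $C=0$, $D=dI$ and

$$
\mathcal U_e=\tfrac12(1+b^2)\theta_a^2+b\theta_a\theta_u+\tfrac12\theta_u^2,\qquad \mathcal U_g=g\,(1+\cos\theta_u).\tag{8}
$$

Assumptions 1 and 2 hold, with $\lambda_d=d$ and $H_{au}=b$. We use (2) with $P=1$, $u_m=0$ and scalar gains $k_I,k_D$.

For $g=2$ the robot is neither elastically dominated nor elastically decoupled. It has three equilibrium shapes at $\theta_a=0$ and a fold with $\theta_u=\pi/3$. Corollary 1 applies when $k_I>b^2/d$, and Theorem 2 applies when $k_I<b^2/d$.

At the critical load $g=1$, the failure below the threshold occurs at one fixed set point and for all values of the other gains.

**Proposition 1.** *Consider (8) with $g=1$ and $\theta_{a_d}=0$, under Assumption 3. If $k_I>b^2/d$, the origin is globally asymptotically stable for large $k$. If $0<k_I<b^2/d$, then for every $k>0$ and $k_D\ge0$, the initial states for which $x(t)\to0$ form a null set.*

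*Proof.* With $y=\theta_u$, the closed loop is

$$
\ddot x+(d+k_D)\dot x+(1+b^2+k)x+by=w,\qquad \ddot y+d\dot y+y-\sin y=-bx,\qquad \dot w=-k_Is(x).
$$

The origin is its only equilibrium, so Corollary 1 gives the first claim.

For the second, we first show that $x\to0$ forces the whole state to zero. The pair $(y,\dot y)$ is bounded, because it solves a stable linear equation with the bounded input $\sin y-bx$. By the Arzelà–Ascoli theorem, each of its limit points lies on a solution of $\ddot y+d\dot y+y-\sin y=0$ that is bounded on $\mathbb R$. By the invariance principle, such a solution tends to the only equilibrium in both time directions. Its energy is monotone, so it is identically zero. Hence $(y,\dot y)\to0$.

Let $\beta$ be a smooth function with compact support in $(0,1)$ and integral one. Integration by parts in the first equation gives $\int\beta(t')w(t+t')\,dt'\to0$. Since $\dot w\to0$, we obtain $w\to0$. The first equation then gives $\dot x\to0$.

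The characteristic polynomial at the origin is $\lambda q(\lambda)$, where

$$
q(\lambda)=\big(\lambda^3+(d+k_D)\lambda^2+(1+b^2+k)\lambda+k_I\big)(\lambda+d)-b^2 .
$$

Since $q(0)=k_Id-b^2<0$, there is a positive eigenvalue.

The time-one map is a $C^1$ diffeomorphism. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), all points whose forward iterates stay near the origin lie in a $C^1$ disc tangent to the center-stable subspace. Here this disc has positive codimension. The states converging to the origin lie in countably many preimages of the disc, so they form a null set. ∎

Hence the constant in (6) cannot be lowered, for any $b$ and $\lambda_d$.

## 6. Conclusions

Under Assumptions 1–3, global collocated regulation needs neither elastic dominance nor cancellation of the potential forces. A large proportional gain suffices once the integral gain satisfies (5). At a fold of a smooth model, a strict violation of (5) produces periodic motions at nearby set points.

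The results concern finite-dimensional models with ideal actuators, and they have not been tested experimentally. The bound $k^*$ is not optimized. Equality in (5), the case $K_I=0$ and unbounded terms $u_m$ are not treated.

## Appendix A. Proof of Theorem 1 and Corollary 1

We first show that all solutions enter a region in which $x$ is small and $(\theta_u,\dot\theta)$ is bounded independently of $k$. We then construct a strict Lyapunov function on that region. The cross term $s(x)^T\pi_a$ in Lemma 1 follows Kelly (1998) and Pustina et al. (2023, 2026). The gradient–momentum cross term and the convergence argument for analytic potentials follow Haraux and Jendoubi (1998).

The *data* are the constants in Assumptions 1 and 2, together with $P,K_I,K_D,s$ and the bounds on $u_m$ and $Ju_m$. Unless stated otherwise, $c$ is a positive constant that depends only on the data and may change between occurrences. The threshold implicit in "for large $k$" has the same dependence. In particular, neither depends on the set point or the initial state, and $c$ does not depend on $k$.

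Put

$$
\pi=M\dot\theta,\qquad \mathcal T=\tfrac12\dot\theta^TM\dot\theta,\qquad \tilde D=D+\operatorname{diag}(K_D,0),\qquad r=(C^T-\tilde D)\dot\theta .
$$

Since $\dot M=C+C^T$, the closed loop satisfies

$$
\dot\pi_a=r_a-p_a+u_m+w-K_Px,\qquad \dot\pi_u=r_u-p_u,\tag{9}
$$

$$
\frac{d}{dt}(\mathcal T+\mathcal U)=-\dot\theta^T\tilde D\dot\theta+\dot x^T(u_m+w-K_Px).\tag{10}
$$

We also have

$$
\|r\|\le c(\|\dot\theta\|+\|\dot\theta\|^2),\qquad \|s\|^2+\|s\|\|x\|\le c\phi,\qquad \|x\|\le1+\phi .
$$

### A.1 An absorbing region

Let $\theta_u^\circ$ be the minimizer of the strongly convex function $\mathcal U_e(\theta_{a_d},\cdot)$. Set

$$
y=\theta_u-\theta_u^\circ,\qquad S=\|\dot\theta\|^2+\|y\|^2+k\|x\|^2 .
$$

**Lemma 1.** *There is $\rho$, depending only on the data, such that for large $k$ every solution exists and is bounded on $[0,\infty)$, and satisfies $S\le\rho^2$ from some time on.*

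*Proof.* Let $\theta^\circ=(\theta_{a_d},\theta_u^\circ)$. Within this proof, subtract $\mathcal U(\theta^\circ)+x^Tp_a(\theta^\circ)$ from $\mathcal U$ and $p_a(\theta^\circ)$ from $w$. This leaves the closed loop unchanged. Assumption 2 then gives

$$
\|p_a\|\le L(\|x\|+\|y\|),\qquad y^Tp_u\ge\lambda_e\|y\|^2-(L\|x\|+\lambda_G)\|y\|,
$$

$$
\tfrac14\lambda_e\|y\|^2-c(1+\|x\|^2)\le\mathcal U\le c(1+\|x\|^2+\|y\|^2).
$$

In any dimension, let $\tau(z)=z/\sqrt{1+\|z\|^2}$. Then $\|\tau\|\le1$, $\|J\tau\|\le1$ and $\tau(z)^Tz\ge\|z\|-1$.

*Step 1: an energy estimate.* Let $E=\mathcal T+\mathcal U+\frac12x^TK_Px-x^Tw$ and $\bar s=\sup\|s\|$. From (3), (9) and (10),

$$
\begin{aligned}
\dot E&=-\dot\theta^T\tilde D\dot\theta+\dot x^Tu_m+x^TK_Is\le-\tfrac12\lambda_d\|\dot\theta\|^2+c(1+\phi),\\
\tfrac{d}{dt}\big(s^T\pi_a\big)&\le c(1+\phi+\|\dot\theta\|^2)+\bar sL\|y\|+s^Tw-\kappa k\phi,\\
\tfrac{d}{dt}\big(\tau(y)^T\pi_u\big)&\le c(1+\phi+\|\dot\theta\|^2)-\lambda_e\|y\| .
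\end{aligned}
$$

Define

$$
W_1=\nu E+s^T\pi_a+\frac{\bar sL+2}{\lambda_e}\,\tau(y)^T\pi_u .
$$

Fix $\nu$, depending only on the data, large enough to absorb the velocity terms. For large $k$,

$$
\dot W_1\le-2\|\dot\theta\|^2-2\|y\|-\tfrac12\kappa k\phi+s^Tw+c,\tag{11}
$$

$$
c^{-1}S-c\le W_1+\nu x^Tw\le cS+c.\tag{12}
$$

*Step 2: a bound on the integrator.* Let

$$
W_2=W_1+\tfrac12w^TK_I^{-1}w-k^{-1/2}\tau(w)^T\pi_a .
$$

Since $|x^Tw|\le k^{-1/2}\sqrt S\,\|w\|$, for large $k$ we have

$$
c^{-1}(S+\|w\|^2)-c\le W_2\le c(S+\|w\|^2)+c.\tag{13}
$$

The second term of $W_2$ has derivative $-s^Tw$. For the third, (9) and the boundedness of $\dot w$ give

$$
-\tfrac{d}{dt}\big(\tau(w)^T\pi_a\big)\le c\big(1+\|\dot\theta\|^2+\|y\|+k\|x\|\big)-\|w\| .
$$

For large $k$ we have $c\sqrt k\|x\|\le\frac14\kappa k\phi+c'$, with $c'$ depending only on the data. This follows from Young's inequality if $\|x\|\le1$, and from $\phi=\|x\|$ otherwise. Therefore, for large $k$,

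$$
\dot W_2\le-\|\dot\theta\|^2-\|y\|-\tfrac14\kappa k\phi-k^{-1/2}\|w\|+c .
$$

Suppose that $\dot W_2>-1$ at some state. Then $k\phi\le c$, which forces $\|x\|<1$ for large $k$. Hence $S\le c$ and $\|w\|^2\le ck$, so $W_2\le ck$.

Thus $W_2$ decreases at rate at least one whenever it exceeds $ck$. By (13), each solution is bounded, exists for all positive times, and eventually satisfies $\|w\|\le c\sqrt k$.

*Step 3: a bound independent of $k$.* From that time on,

$$
s^Tw\le c\sqrt{k\phi}\le\tfrac14\kappa k\phi+c,\qquad |x^Tw|\le c\sqrt S .
$$

So (11) and (12) become

$$
\dot W_1\le-2\|\dot\theta\|^2-2\|y\|-\tfrac14\kappa k\phi+c,\qquad c^{-1}S-c\le W_1\le cS+c .
$$

As in Step 2, $\dot W_1>-1$ implies $S\le c$ and hence $W_1\le c$. It follows that eventually $W_1\le c$, and so $S\le c$. ∎

Every equilibrium satisfies $\|y\|\le\lambda_G/\lambda_e$. We enlarge $\rho$ so that $\rho>\lambda_G/\lambda_e$, which puts all equilibria in the interior of $\{S\le\rho^2\}$. For $k\ge\rho^2$, the configurations in this region lie in

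$$
\mathcal K(\theta_{a_d})=\{\theta:\ \|x\|\le1,\ \|y\|\le\rho\}.
$$

### A.2 A strict Lyapunov function

Let $F(\theta)=(x,p_u(\theta))\in\mathbb R^n$. Its zeros are the equilibrium shapes at the given set point. For $a>0$, put $N=H_a+aJ\psi$.

**Lemma 2.** *Suppose there are $a>0$, $\eta\in(0,1)$, $c_\chi>0$ and a $C^1$ map $\chi:\mathbb R^n\to\mathbb R^m$ such that, on $\mathcal K(\theta_{a_d})$ and for all $\zeta\in\mathbb R^n$,*

$$
\begin{gathered}
\|\chi\|\le c_\chi\|F\|,\qquad \|J\chi\|\le c_\chi,\\
\|(N-J\chi)\zeta\|_{K_I^{-1}}\le2\eta\sqrt a\,\|\zeta\|_D+c_\chi\|F\|\|\zeta\|.
\end{gathered}\tag{14}
$$

*Then conclusions (i)–(iii) of Theorem 1 hold for $k\ge k^*$, where $k^*$ depends only on the data and on $a,\eta,c_\chi$.*

*Proof.* Add $a,\eta,c_\chi$ to the data. We write $o(1)$ for numbers that depend only on the data and $k$, and tend to zero as $k\to\infty$. All estimates are made on $\{S\le\rho^2\}$, where $\|x\|\le\rho/\sqrt k$ and $\|r\|\le c\|\dot\theta\|$. Define

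$$
\xi=K_P^{-1}(w-\psi),\qquad e=\xi-x,\qquad R^2=\|x\|^2+\|\dot\theta\|^2+\|p_u\|^2+\|e\|^2 .
$$

Then

$$
K_P\dot\xi=-(K_Is+J\psi\,\dot\theta),\qquad \dot\pi_a=K_Pe+r_a,\qquad u_m+w-K_Px=K_Pe+p_a.\tag{15}
$$

In particular, $\|\dot\xi\|\le cR/k$ and $\|\dot e\|\le cR$.

*Step 1: the principal part.* Let

$$
V_0=\mathcal T+\mathcal U-x^Tp_a+\tfrac12e^TK_Pe+\tfrac a2\xi^TK_P\xi+\xi^T\chi .
$$

By (10) and (15), the first five terms have derivative

$$
-\dot\theta^T\tilde D\dot\theta-x^TH_a\dot\theta-(e+a\xi)^T(K_Is+J\psi\,\dot\theta).
$$

Substituting $\xi=x+e$ gives the identity

$$
\begin{aligned}
\dot V_0={}&-\dot\theta^T\tilde D\dot\theta-a\,x^TK_Is-x^T(N-J\chi)\dot\theta\\
&-(1+a)e^T(K_Is+J\psi\,\dot\theta)+e^TJ\chi\,\dot\theta+\dot\xi^T\chi .
\end{aligned}\tag{16}
$$

By (14),

$$
|x^T(N-J\chi)\dot\theta|\le\eta\big(\|\dot\theta\|_D^2+a\|x\|_{K_I}^2\big)+c\|x\|\|F\|\|\dot\theta\| .
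$$

The last term is at most $o(1)R^2$. Since $Js(0)=I$, we also have $\|s(x)-x\|\le o(1)\|x\|$. Define $c_0$ by

$$
3c_0=(1-\eta)\min\{\lambda_d,\ a\lambda_{\min}(K_I)\}.
$$

The first line of (16) is then at most $-3c_0(\|x\|^2+\|\dot\theta\|^2)+o(1)R^2$. The second line is at most $c\|e\|(\|x\|+\|\dot\theta\|)+o(1)R^2$. Young's inequality gives a constant $c_1$, depending only on the data, with

$$
\dot V_0\le-2c_0(\|x\|^2+\|\dot\theta\|^2)+c_1\|e\|^2+o(1)R^2 .
$$

*Step 2: dissipation in $e$ and $p_u$.* From (15) and (9),

$$
\begin{aligned}
-\tfrac{d}{dt}\big(e^TK_P^{-1}\pi_a\big)&=-\|e\|^2-e^TK_P^{-1}r_a-\dot e^TK_P^{-1}\pi_a\le-\|e\|^2+o(1)R^2,\\
\tfrac{d}{dt}\big(p_u^T\pi_u\big)&=-\|p_u\|^2+p_u^Tr_u+\dot p_u^T\pi_u\le-\tfrac12\|p_u\|^2+c_2\|\dot\theta\|^2,
\end{aligned}
$$

where $c_2>0$ depends only on the data. Set

$$
V=V_0-(c_1+1)e^TK_P^{-1}\pi_a+\varepsilon p_u^T\pi_u,\qquad
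\varepsilon=\min\Big\{\frac{c_0}{c_2},\ \sqrt{\frac{\lambda_m}{32L\lambda_M^2}}\Big\}.
$$

For large $k$,

$$
\dot V\le-c_0(\|x\|^2+\|\dot\theta\|^2)-\|e\|^2-\tfrac\varepsilon2\|p_u\|^2+o(1)R^2\le-c^{-1}R^2.\tag{17}
$$

*Step 3: comparison with $f$.* Taylor's formula gives

$$
|\mathcal U-x^Tp_a-f|\le\tfrac L2\|x\|^2,\qquad \|p_u-\nabla f\|\le L\|x\| .
$$

The three cross terms in $V$ satisfy

$$
\begin{aligned}
|\xi^T\chi|&\le\tfrac1{8L}\|\nabla f\|^2+c(\|\xi\|^2+\|x\|^2),\\
|\varepsilon p_u^T\pi_u|&\le\tfrac1{8L}\|\nabla f\|^2+\tfrac18\lambda_m\|\dot\theta\|^2+c\|x\|^2,\\
|e^TK_P^{-1}\pi_a|&\le\tfrac ck(\|e\|^2+\|\dot\theta\|^2).
\end{aligned}
$$

Since $\|x\|^2\le2\|\xi\|^2+2\|e\|^2$, the two terms of $V_0$ containing $K_P$ absorb all errors in $x$, $\xi$ and $e$ for large $k$. Thus

$$
V\ge f-\tfrac1{4L}\|\nabla f\|^2+c^{-1}\big(\|\dot\theta\|^2+\|x\|^2+\|\xi\|^2\big).\tag{18}
$$

This is the last requirement on $k^*$. Now fix $k\ge k^*$. In the rest of the proof, constants may also depend on $k$ and on the solution or equilibrium considered. The definition of $V$ gives

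$$
|V-f|\le cR^2.\tag{19}
$$

*Step 4: conclusion (i).* By Lemma 1, every solution is bounded and satisfies (17) from some time on. Hence $\int_0^\infty R^2\,dt<\infty$. Along a bounded solution $R^2$ is uniformly continuous, so $R\to0$. This proves (i), since $w-\psi=K_P(x+e)$.

*Step 5: conclusion (ii).* The limit set of a solution is connected and consists of equilibria. This settles the finite case.

Suppose that $f$ is analytic, and let $V_\infty=\lim V$. By (19), $f=V_\infty$ on the compact limit set of $\theta_u(t)$. The gradient inequality of Łojasiewicz (1963) states that near any point $z$, one has $|f-f(z)|^\alpha\le c\|\nabla f\|$ for some $\alpha\in[\frac12,1)$. A finite cover of the limit set gives a single $\alpha$ such that $|f-V_\infty|^\alpha\le c\|\nabla f\|$ for all large $t$. Using (19), $\|\nabla f\|\le cR$ and $R\to0$, we obtain

$$
(V-V_\infty)^\alpha\le cR\quad\text{for all large }t .
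$$

If $V=V_\infty$ at one of these times, then $R=0$ afterwards. Otherwise (17) gives

$$
-\frac{d}{dt}(V-V_\infty)^{1-\alpha}\ge c^{-1}R .
$$

In both cases $\int_0^\infty\|\dot\theta\|\,dt<\infty$. So $\theta$ converges, and by (i) the whole state converges.

*Step 6: conclusion (iii).* Let $\theta_u^*$ be a strict local minimizer of $f$, with value $f^*$. Since $\nabla f$ is $L$-Lipschitz, for $\theta_u$ near $\theta_u^*$ we have

$$
f^*\le f\big(\theta_u-L^{-1}\nabla f(\theta_u)\big)\le f(\theta_u)-\tfrac1{2L}\|\nabla f(\theta_u)\|^2 .
$$

By (18),

$$
V-f^*\ge\tfrac12(f-f^*)+c^{-1}\big(\|\dot\theta\|^2+\|x\|^2+\|\xi\|^2\big).
$$

So $V-f^*$ is locally positive definite, and (17) gives Lyapunov stability.

If $H_{uu}>0$ at the equilibrium, then $(x,p_u,\dot\theta,e)$ are local $C^1$ coordinates for the state. By the last inequality and (19), both $V-f^*$ and $R^2$ are comparable to the squared distance from the equilibrium. Then (17) gives exponential stability.

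Finally, $f$ is coercive. A unique critical point is therefore a strict global minimizer, and stability together with (i) gives global asymptotic stability. ∎

### A.3 Proof of Theorem 1

We construct $\chi$ satisfying (14), with constants that are uniform over $\Theta$. The pointwise step is in the spirit of Finsler's lemma.

The infimum of $\gamma_1/\sqrt a+\gamma_2\sqrt a$ over $a>0$ is $2\sqrt{\gamma_1\gamma_2}$. By (4), we can choose $a>0$ and $\eta\in(0,1)$ with

$$
\gamma_1+a\gamma_2<2\eta\sqrt a .
$$

The matrix $JF$ does not depend on the set point, and

$$
\ker JF=\{(0,v):H_{uu}v=0\}.
$$

Fix $\theta^*\in Z(\Theta)$, and let $\Pi$ be the $D(\theta^*)$-orthogonal projection onto this kernel. The matrix $N(I-\Pi)$ vanishes on $\ker JF$, so it equals $G_*JF$ for some $m\times n$ matrix $G_*$. The definitions of $\gamma_1$ and $\gamma_2$ give, at $\theta^*$,

$$
\|(N-G_*JF)\zeta\|_{K_I^{-1}}=\|N\Pi\zeta\|_{K_I^{-1}}\le(\gamma_1+a\gamma_2)\|\zeta\|_D .
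$$

By continuity, on a ball around $\theta^*$,

$$
\|(N-G_*JF)\zeta\|_{K_I^{-1}}\le2\eta\sqrt a\,\|\zeta\|_D\quad\text{for all }\zeta.\tag{20}
$$

Cover $Z(\Theta)$ by finitely many such balls, with matrices $G_j$. Choose smooth nonnegative functions $\beta_j$, compactly supported in these balls, whose sum is one on an open neighborhood $O$ of $Z(\Theta)$. By convexity, $G=\sum_j\beta_jG_j$ satisfies (20) on $O$.

Put $\chi=GF$. Then

$$
J\chi\,\zeta=G\,JF\,\zeta+(\partial_\zeta G)F .
$$

The sets $\mathcal K(\theta_{a_d})$ with $\theta_{a_d}\in\Theta$ lie in one compact set $\mathcal K_\Theta$, because $\|\theta_u^\circ\|\le\|\nabla_{\theta_u}\mathcal U_e(\theta_{a_d},0)\|/\lambda_e$. The first two bounds in (14) therefore hold uniformly, and the third holds uniformly on $\mathcal K_\Theta\cap O$.

On the compact set $\mathcal K_\Theta\setminus O$,

$$
\|F\|^2\ge\operatorname{dist}(\theta_a,\Theta)^2+\|p_u\|^2,
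$$

and the right-hand side is bounded away from zero. So the third bound also holds there after $c_\chi$ is increased. Lemma 2 completes the proof. ∎

### A.4 Proof of Corollary 1

Take $a=1$, so that $N=2H_a$, and let

$$
\chi(\theta)=2\big(p_a(\theta)-p_a(\theta_{a_d},\theta_u)\big).
$$

Then $\|\chi\|\le2L\|x\|$, $\|J\chi\|\le4L$, and

$$
(N-J\chi)\zeta=2H_{au}(\theta_{a_d},\theta_u)\zeta_u .
$$

Hence (14) holds for every set point, with $c_\chi=4L$ and $\eta=b/\sqrt{\lambda_d\lambda_{\min}(K_I)}$. By (6), $\eta<1$, so Lemma 2 applies. ∎

## Appendix B. Proof of Theorem 2

We use the following form of the Hopf theorem (Marsden and McCracken, 1976). Consider a smooth one-parameter family of vector fields with a smooth branch of equilibria. Suppose that at $\mu_0$ the only eigenvalues on the imaginary axis are a simple nonzero pair, and that this pair crosses the axis with nonzero speed. Then every neighborhood of $\mu_0$ contains a parameter with a nonconstant periodic solution.

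*Step 1: a branch of equilibria.* Put $b_*=H_{au}(\theta^*)v$ and $d_*=v^TD_{uu}(\theta^*)v$. By (7), $b_*\ne0$, so $Jp_u(\theta^*)$ is onto. Thus $\{p_u=0\}$ is a smooth manifold near $\theta^*$, and $(0,v)$ is tangent to it.

Choose a smooth curve $\theta(\mu)$ in this manifold with $\theta(0)=\theta^*$ and $\theta'(0)=(0,v)$. For the set point $\theta_a(\mu)=\theta_a^*+O(\mu^2)$, the state $(\theta(\mu),0,p_a(\theta(\mu)))$ is an equilibrium.

Let $Q=\lambda^2M+\lambda\tilde D+H$, evaluated at $\theta(\mu)$. Up to the factor $\det M$, the characteristic polynomial of the linearization is

$$
\det\begin{pmatrix}\lambda Q_{aa}+\lambda kP+K_I&\lambda Q_{au}\\Q_{ua}&Q_{uu}\end{pmatrix}.\tag{21}
$$

*Step 2: rescaling.* Put $\delta=1/k$, $\lambda=\delta z$ and $\mu=\delta\sigma$. For bounded $(z,\sigma)$ with $z$ near the imaginary axis, and for small $\delta$, the block $A=zP+K_I+\delta zQ_{aa}$ is invertible. There the zeros of (21), with their multiplicities, are those of $\det T$, where

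$$
\begin{aligned}
T&=Q_{uu}-\delta z\,Q_{ua}A^{-1}Q_{au}\\
&=H_{uu}+\delta\big[\sigma H_{uu}'+zD_{uu}-zH_{ua}(zP+K_I)^{-1}H_{au}\big]+O(\delta^2).
\end{aligned}
$$

In the second line all matrices are evaluated at $\theta^*$. The matrix $H'_{uu}$ is the derivative along the curve, so $v^TH_{uu}'v=h_*$.

The adjugate of $H_{uu}(\theta^*)$ is $c_*vv^T$ with $c_*\ne0$. Therefore $\Delta=\det T/(c_*\delta)$ extends smoothly to $\delta=0$ and is holomorphic in $z$. Jacobi's formula gives

$$
\Delta(z,\sigma,0)=h_*\sigma+z\big(d_*-\Gamma(z)\big),\qquad \Gamma(z)=b_*^T(zP+K_I)^{-1}b_* .
$$

Simultaneous diagonalization of $P$ and $K_I$ gives $\Gamma(z)=\sum_j\alpha_j/(z+\ell_j)$ with $\alpha_j\ge0$ and $\ell_j>0$. Condition (7) says that $\Gamma(0)>d_*$.

*Step 3: a transversal crossing.* For real $\omega$,

$$
\begin{aligned}
\operatorname{Im}\Delta(i\omega,\sigma,0)&=\omega\Big(d_*-\sum_j\frac{\alpha_j\ell_j}{\ell_j^2+\omega^2}\Big),\\
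\operatorname{Re}\Delta(i\omega,\sigma,0)&=h_*\sigma-\sum_j\frac{\alpha_j\omega^2}{\ell_j^2+\omega^2}.
\end{aligned}
$$

For $\omega>0$ the first sum has a negative derivative and decreases from $\Gamma(0)$ to zero. It therefore equals $d_*$ at exactly one $\omega_0>0$. Choose $\sigma_0$ so that the real part vanishes at $\omega_0$. Then $h_*\sigma_0>0$, so $\pm i\omega_0$ are the only zeros of $\Delta(\cdot,\sigma_0,0)$ on the imaginary axis. Moreover,

$$
\operatorname{Re}\partial_z\Delta(i\omega_0,\sigma_0,0)=\frac{d}{d\omega}\operatorname{Im}\Delta(i\omega,\sigma_0,0)\Big|_{\omega_0}>0 .
$$

The implicit function theorem gives a locally unique simple zero $z(\sigma,\delta)$ near $i\omega_0$. At $(\sigma_0,0)$, its derivative $\partial_\sigma z=-h_*/\partial_z\Delta$ has a nonzero real part. A second application gives $\sigma(\delta)\to\sigma_0$ with $\operatorname{Re}z(\sigma(\delta),\delta)=0$. So, for each small $\delta>0$, a simple pair crosses the imaginary axis transversally at $\mu_0=\delta\sigma(\delta)$.

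*Step 4: no other imaginary eigenvalues.* Let $i\omega\ne0$ be an eigenvalue at $\mu_0$. There is a unit vector $\zeta\in\mathbb C^n$ with

$$
Q\zeta+\begin{pmatrix}\big(kP+K_I/(i\omega)\big)\zeta_a\\0\end{pmatrix}=0 .
$$

Multiplying by $\bar\zeta^T$ and taking imaginary parts gives

$$
\omega^2\,\bar\zeta^T\tilde D\zeta=\bar\zeta_a^TK_I\zeta_a .
$$

Hence $|\omega|\le c\|\zeta_a\|\le c$, and $Q$ is bounded independently of $k$. Multiplying the actuated rows by $\bar\zeta_a^T$ and taking real parts then gives $\|\zeta_a\|\le c\delta$. Therefore $|\omega|\le c\delta$.

Every eigenvalue on the imaginary axis, including a possible zero eigenvalue, is thus of the form $\delta z$ with $z$ in a fixed segment of that axis. On this segment $\Delta(\cdot,\sigma(\delta),\delta)$ converges uniformly to $\Delta(\cdot,\sigma_0,0)$. For small $\delta$, its zeros there are close to $\pm i\omega_0$. By local uniqueness they are the pair found in Step 3.

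*Step 5: conclusion.* The Hopf theorem gives a nonconstant periodic solution for some $|\mu|\le c/k$. The corresponding set point is within $c/k^2$ of $\theta_a^*$.

Suppose that $x\equiv0$ on this solution. Then $\dot w=0$, and integrating (10) over one period gives $\dot\theta\equiv0$. The solution would be constant, a contradiction. Hence $x\not\equiv0$. ∎

## References

Arimoto, S. (1995). Fundamental problems of robot control: Part I. *Robotica* 13, 19–27.

Borja, P., Dabiri, A. and Della Santina, C. (2022). Energy-based shape regulation of soft robots with unactuated dynamics dominated by elasticity. *IEEE International Conference on Soft Robotics*.

Byrnes, C. I. and Isidori, A. (2004). Nonlinear internal models for output regulation. *IEEE Transactions on Automatic Control* 49; arXiv:math/0311223.

Haraux, A. and Jendoubi, M. A. (1998). Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *Journal of Differential Equations* 144, 313–320.

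Kelly, R. (1998). Global positioning of robot manipulators via PD control plus a class of nonlinear integral actions. *IEEE Transactions on Automatic Control* 43, 934–938.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 87–89.

Marsden, J. E. and McCracken, M. (1976). *The Hopf Bifurcation and Its Applications*. Springer.

Nair, N., Caradonna, D., Mathew, A. T., Renda, F., Della Santina, C. and Feliu-Talegon, D. (2026). Stabilizing low-stiffness soft robots at unstable equilibria: a model-based optimal control approach. arXiv:2610.17295.

Pustina, P., Della Santina, C. and De Luca, A. (2022). Feedback regulation of elastically decoupled underactuated soft robots. *IEEE Robotics and Automation Letters* 7.

Pustina, P., Borja, P., Della Santina, C. and De Luca, A. (2023). P-satI-D shape regulation of soft robots. *IEEE Robotics and Automation Letters* 8, 1–8.

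Pustina, P., Della Santina, C., Boyer, F., De Luca, A. and Renda, F. (2024). Input decoupling of Lagrangian systems via coordinate transformation: general characterization and its application to soft robotics. *IEEE Transactions on Robotics* 40.

Pustina, P., Shahabi, E., Feliu-Talegon, D., De Luca, A. and Della Santina, C. (2026). Collocated shape regulation for soft robots. arXiv:2609.27469.

Sard, A. (1942). The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society* 48, 883–890.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Simpson-Porco, J. W. (2021). Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Transactions on Automatic Control* 66; arXiv:2003.01348.

Vanspranghe, N., Lorenzetti, P., Paunonen, L. and Weiss, G. (2025). Projected integral control of impedance passive nonlinear systems. arXiv:2506.14267.

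Zhao, C., Zhu, J. and Guo, L. (2026). On global regulatability of robot manipulators by classical PID. arXiv:2609.01207.
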